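# Minimax Rates over All Tame Running Variables in Boundary Regression Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boundary discontinuity designs are usually analyzed after each unit's location has been replaced by a running variable, most often a distance. This paper finds the minimax risk when the running variable is optimized together with the estimator. The running variable is a $k$-dimensional function of a $d$-dimensional location, with $1\le k<d$. It is common to all units and is chosen without knowledge of the law or the sample. It comes from a fixed family that contains the linear maps and is tame, meaning definable in an o-minimal structure. An arbitrary label with $N\ge3$ values may accompany it.

Suppose the regressions are $s$-Hölder with $s>1$, conditional second moments are bounded, the unknown design density is continuous and bounded above and below, and the known interface contains a nondegenerate connected set and has two-sided local mass. Then the minimax expected sup-loss for the treatment-effect curve is of order

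$$\max\left\{\Big(\frac{\log n}{nN}\Big)^{1/(2+k/s+d-k)},\ \Big(\frac{\log n}{n}\Big)^{s/(2s+d)}\right\}.$$

In the plane with bounded $N$, the exponent is $s/(3s+1)$. It lies strictly between the distance exponent $1/4$ and the location-based exponent $s/(2s+2)$. For an average effect along a planar piecewise-Lipschitz interface, with $N$ above a constant, the rate is $\max\{(nN)^{-1/3},n^{-s/(2s+1)}\}$. Finally, for $\beta$-Hölder densities, semialgebraic assignment regions and scalar running variables without labels, we find the best sup-loss exponent over tame families in every dimension. It equals the location-based exponent exactly when $\beta\ge s-1$.

## 1 Introduction

A regression discontinuity design identifies a causal effect by comparing units on the two sides of an assignment threshold [Hahn et al., 2001]. In geographic and multi-score designs the threshold is a curve or a surface [Reardon and Robinson, 2012, Wong et al., 2013, Keele and Titiunik, 2015]. Applied work nearly always reduces such a design to one dimension. Of the 82 empirical papers surveyed by Cattaneo et al. [2025a], 76 use the distance to the boundary as their running variable.

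The cost of one reduction is known. Cattaneo et al. [2026] and CausalSmith [2026] show that rules based on the Euclidean distance to each boundary point cannot improve on the exponent $1/4$, however smooth the regressions are. These results concern one function of location. They do not say whether the loss comes from choosing distance or from reducing the dimension at all. They also do not say which running variable should be used instead.

This paper answers both questions by placing the running variable inside the minimax problem. Some restriction is needed, because interleaving digits stores a location in one real number. We allow any family that is *tame* in the sense of o-minimal geometry. Examples include all $\ell_p$ and Mahalanobis distances, the distance to a polygon, the minimum of several scores, polynomials of bounded degree, and ReLU or sigmoid networks of fixed architecture. The parameters are unrestricted and may depend on the sample size and the query point. They may not depend on the law or the sample. We also allow an arbitrary label with $N$ values, such as a boundary-segment identifier.

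Theorem 1 gives the rate in the abstract for a continuous design density that is bounded above and below. When $N$ is bounded, the $k$ retained coordinates keep their smoothness $s$, and each discarded coordinate behaves as if its smoothness were one. For planar designs with $s=2$, the exponents are $1/4$ for distance, $2/7$ for the best tame scalar, and $1/3$ for the full location. So distance is polynomially suboptimal, and no tame scalar is lossless. The optimal summary keeps the units in a thin strip through the query point and records their position along the strip.

Theorem 2 treats average effects under the same density conditions. In the plane, with a bounded number of labels, no tame scalar gives a rate faster than $n^{-1/3}$. This holds even when the regressions are affine and the effect is constant, a model in which full locations give $n^{-1/2}$.

Theorem 3 assumes a $\beta$-Hölder density and semialgebraic assignment regions. It gives the best exponent for scalar running variables in every dimension, with upper and lower bounds that differ by a logarithmic factor. For $\beta<s-1$, the construction attaining this exponent changes from a thin tube to a layered slab when $(d-2)\beta$ passes one.

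The lower bounds rest on a geometric fact, Proposition 1. For a tame $k$-dimensional summary, the level sets on which a random linear function varies by at most $\delta$ have expected total volume $O(\delta^{d-k})$. On every other level set, a change of the design density hides a shift of order $\delta$ in the regression. For smooth densities, we build this change by transporting mass between distant points of the same level set.

Section 2 reviews related work. Section 3 defines the experiments, Section 4 states the results, and Section 5 discusses them. Appendices A to C contain the geometric, testing and fitting lemmas. Appendix D proves the theorems.

## 2 Related Literature

Theorem 6 of Cattaneo et al. [2026] gives an $n^{-1/4}$ lower bound for distance-based rules. CausalSmith [2026] raises it to $(\log n/n)^{1/4}$, extends it to point-indexed rules and to signed distance on a fixed rectangle, and lists non-Euclidean metrics among its open questions. We take three devices from that paper: hiding a regression bump by tilting the density against a linear baseline, a direct-product testing inequality, and winsorization. Its tilt is an explicit angular function adapted to circles. Here the level sets are chosen by the statistician and may change with $n$, and the main task is to control all such choices at once.

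| Problem | Nearest earlier result | Result here |
|---|---|---|
| Effect curve, continuous density | Lower bound $(\log n/n)^{1/4}$ for Euclidean distance in the plane [CausalSmith, 2026] | Matching bounds, optimized over tame summaries, for all $1\le k<d$ and $N\ge3$ |
| Average effect | Rates for integrals over submanifolds when locations are observed [Chen and Gao, 2025] | Matching bounds over tame scalar summaries for planar piecewise-Lipschitz interfaces |
| Effect curve, smooth density | Bias bounds for distance-based local polynomials on smooth and kinked boundaries [Cattaneo et al., 2026] | Best exponent over tame scalars, for all $d$ and $\beta$, with semialgebraic regions |

Table 1: Nearest benchmarks and the corresponding results of this paper.

The full-data sup-norm rate is due to Stone [1982]. Location-based methods for boundary designs are developed by Cattaneo et al. [2025b], and regression on radial distance is also studied by Cao et al. [2022]. Raginsky [2007] and Zhu and Lafferty [2015] study estimation under bit constraints, whereas our summaries are real-valued. Imposing regularity on a real-valued code to exclude digit interleaving is familiar from analog compression [Wu and Verdú, 2010].

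The geometric arguments use standard facts about o-minimal structures [van den Dries, 1998, van den Dries and Miller, 1996]. Lemma 2 recalls a covering argument of Vitushkin type [Yomdin and Comte, 2004] and a derivative estimate in the style of Kurdyka and Pawłucki [1997]. We know of no earlier minimax result that optimizes over such a class of running variables.

## 3 Setup: Summaries of Location and Their Risks

Write $|E|$ for the Lebesgue measure of a set and $B(x,r)$ for a Euclidean ball. Fix $1\le k<d$ and $s>1$, and put $m=d-k$ and $p=\lceil s\rceil-1$. The norm $\|F\|_{C^s}$ is the largest of the sup-norms of the partial derivatives of order at most $p$ and the $(s-p)$-Hölder constants of those of order $p$. The norm $\|F\|_{C^\beta}$ is defined in the same way.

**Definition 1** (Known geometry). *The support $\mathcal X\subset\mathbb R^d$ is a closed axis-parallel cube centered at the origin, partitioned into Borel sets $\mathcal A_0,\mathcal A_1$. The interface $\mathcal B=\mathrm{bd}(\mathcal A_0)\cap\mathrm{bd}(\mathcal A_1)$ lies in the interior of $\mathcal X$ and contains a connected set with more than one point. For some $c_G>0$,*

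$$|\mathcal A_t\cap B(x,r)|\ge c_Gr^d\qquad(x\in\mathcal B,\ t\in\{0,1\},\ 0<r\le c_G).\tag{1}$$

**Definition 2** (Law classes). *Fix $L\ge2\max\{|\mathcal X|,|\mathcal X|^{-1}\}$. The class $\mathcal P$ consists of the laws of $(Y(0),Y(1),X)$ such that:*

- *$X$ has a continuous density $f$ on $\mathcal X$ with $L^{-1}\le f\le L$;*
- *$\mu_t(z)=\mathbb E[Y(t)\mid X=z]$ satisfies $\|\mu_t\|_{C^s}\le L$ on $\mathcal X$;*
- *$\mathbb E[Y(t)^2\mid X]\le L$.*

*For $\beta>0$, the subclass $\mathcal P_\beta$ also requires $\|f\|_{C^\beta}\le L$. Units are i.i.d., $T=\mathbf 1\{X\in\mathcal A_1\}$, $Y=Y(T)$, and $\tau_P=\mu_1-\mu_0$.*

An o-minimal structure is a collection of subsets of Euclidean spaces, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. The semialgebraic sets form one such structure. Larger ones contain the exponential function and analytic functions restricted to compact cubes [Wilkie, 1996, van den Dries and Miller, 1996].

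**Definition 3** (Tame family). *A family $\mathcal F=\{\phi_\theta\}$ of maps $\mathbb R^d\to\mathbb R^k$, indexed by a finite-dimensional parameter, is tame if the graph of $(\theta,z)\mapsto\phi_\theta(z)$ is definable in some o-minimal structure.*

Neither continuity nor any bound on the parameter is required.

**Definition 4** (Summaries). *The class $\mathcal S(\mathcal F,N)$ consists of the maps*

$$S(z)=\big(\lambda(z),\,\phi_{\theta_{\lambda(z)}}(z)\big),$$

*where $\lambda:\mathcal X\to\{1,\dots,N\}$ is any Borel map and $\theta_1,\dots,\theta_N$ are any parameters. The summarized data are $\mathcal D_n(S)=((Y_i,T_i,S(X_i)):i\le n)$.*

**Definition 5** (Risks). *A point-indexed rule assigns to each $x\in\mathcal B$ a summary $S_x\in\mathcal S(\mathcal F,N)$ and a Borel function $\widehat\tau_x$. Both may depend on $n$, the geometry and the class, but not on $P$. With $\mathbb E^*$ denoting outer expectation, set*

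$$R_n(\mathcal F,N)=\inf_{(S_x,\widehat\tau_x)}\ \sup_{P\in\mathcal P}\ \mathbb E_P^*\sup_{x\in\mathcal B}\big|\widehat\tau_x(\mathcal D_n(S_x))-\tau_P(x)\big|.$$

*Define $R_n^\beta(\mathcal F)$ in the same way, with $N=1$ and $\mathcal P_\beta$ in place of $\mathcal P$. For a known probability measure $\Pi$ on $\mathcal B$, set*

$$\bar R_n(\mathcal F,N)=\inf_{S\in\mathcal S(\mathcal F,N),\ \widehat\tau}\ \sup_{P\in\mathcal P}\ \mathbb E_P\Big|\widehat\tau(\mathcal D_n(S))-\int\tau_P\,d\Pi\Big|.$$

The signed-distance experiment is the choice $N=1$ and $S_x(z)=\|z-x\|_2$.

Constants $c,C,n_0$ may depend on $d,s,\beta,L$, the geometry, $\Pi$ and $\mathcal F$. They never depend on $n$, $N$ or the chosen summary. The symbol $\asymp$ denotes two-sided bounds with such constants for all $n\ge n_0$.

## 4 Main Results

The first theorem concerns the whole effect curve. Put

$$a_{n,N}=\max\left\{\Big(\frac{\log n}{nN}\Big)^{1/(2+k/s+m)},\ \Big(\frac{\log n}{n}\Big)^{s/(2s+d)}\right\}.$$

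**Theorem 1** (Optimal Summary Rate). *Fix a geometry as in Definition 1 and a tame family $\mathcal F$. For all $n\ge n_0$ and $N\ge1$,*

$$R_n(\mathcal F,N)\ge c\,a_{n,N}.$$

*If $\mathcal F$ contains the linear maps and $N\ge3$, then $R_n(\mathcal F,N)\asymp a_{n,N}$.*

With $a=a_{n,N}$ and $w=a^{1/s}$, the rate solves

$$n\,a^2\,w^k\min\{Na^m,w^m\}=\log n.\tag{2}$$

Smoothness permits a window of side $w$. Within it, a summary can locate units to accuracy $a$ on a volume of about $w^k\min\{Na^m,w^m\}$. The lower bound shows that the remaining units do not improve the rate.

In particular, the location-based rate is attained exactly when $N$ is at least of order $(n/\log n)^{(d-k)(s-1)/(2s+d)}$. When $N=3$, the label of the optimal summary can be folded into its first coordinate. In the plane, the rate $(\log n/n)^{s/(3s+1)}$ is therefore attained by one piecewise-affine scalar per query point.

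The next theorem concerns a single number computed from a single summary.

**Theorem 2** (Average Effects). *Fix a geometry as in Definition 1 and a tame family $\mathcal F$.*

*(a) For all $n,N\ge1$ and every $\Pi$, we have $\bar R_n(\mathcal F,N)\ge c\,(nN)^{-1/(2+m)}$. The bound holds already over laws with binary outcomes, affine $\mu_0$ and constant $\tau_P$.*

*(b) Let $d=2$, and let $\mathcal F$ contain the linear maps. Suppose that $\mathcal B$ is covered by finitely many rotated graphs of Lipschitz functions, and that $\Pi(B(x,r))\le Cr$ for all $x,r$. Then there is $N_0$ such that, for $N\ge N_0$,*

$$\bar R_n(\mathcal F,N)\asymp\max\big\{(nN)^{-1/3},\ n^{-s/(2s+1)}\big\}.$$

The class $\mathcal P$ imposes no common modulus of continuity on $f$. The last theorem measures what such a modulus is worth. Define

$$\kappa=\min\Big\{\frac{d-1}{1+\beta},\ \frac1\beta\Big\},\qquad \gamma=\frac{s}{2s+d+\kappa\,(s-1-\beta)_+}.$$

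**Theorem 3** (Smooth Designs). *Let $k=1$ and $\beta>0$, and fix a geometry as in Definition 1 with $\mathcal A_1$ semialgebraic. For $n\ge n_0$, every tame family satisfies*

$$R_n^\beta(\mathcal F)\ge c\,(n\log n)^{-\gamma}.$$

*There is a semialgebraic family with $R_n^\beta(\mathcal F)\le C(\log n/n)^{\gamma}$ for $n\ge n_0$. In particular, some tame scalar family attains the location-based rate if and only if $\beta\ge s-1$.*

In the plane, $1/\gamma=2+1/s+1/\min\{s,1+\beta\}$. A smooth density thus raises the effective smoothness of the discarded coordinate from one to $\min\{s,1+\beta\}$.

## 5 Discussion and Extensions

The fixed-rectangle class of CausalSmith [2026] is contained in $\mathcal P$ with $d=2$ and $s=p+1$. For large $L$, that paper's Theorem 3 therefore bounds the signed-distance risk below by a multiple of $(\log n/n)^{1/4}$ in our setting too. Theorem 1 splits the gap to the location-based rate into two parts. The gap between $1/4$ and $s/(3s+1)$ is caused by the choice of distance. The gap between $s/(3s+1)$ and $s/(2s+2)$ is shared by every tame scalar.

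The optimal planar summaries reverse the usual practice. On a straight boundary, they record position *along* the boundary exactly and record distance *from* it only through a coarse label. This resembles the narrow-band design of Black [1999] more than it resembles a polynomial in distance.

The lower bounds concern one deterministic summary applied to all units. They do not cover summaries that depend on the design density or on the realized locations, or that vary from unit to unit. The hard laws have binary outcomes, so the bounds make no claim about models with a prescribed additive error law.

**Open questions.** Theorem 3 leaves a logarithmic gap, and it does not cover $k>1$ or a growing number of labels. A matching upper bound for average effects is proved only in the plane.

# Appendices

## A Tame Geometry and Thin Fibers

We use the following facts [van den Dries, 1998, Chapters 3, 6 and 7; van den Dries and Miller, 1996].

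- **(O1)** Sets and maps described from definable ones by a first-order formula are definable, and hence Borel. A definable set has nowhere dense boundary, and a nowhere dense definable set is null. For each $j$, a definable map on an open set is $C^j$ off a relatively closed, nowhere dense definable set.
- **(O2)** The sets in a definable family have a uniformly bounded number of connected components.
- **(O3)** A point can be selected definably from each nonempty set of a definable family.

Every definable object below is obtained by a fixed formula from $\theta$ and from real parameters such as cubes and thresholds. It therefore belongs to a definable family, and the constants from (O2) do not depend on those parameters.

**Lemma 1** (Transversal Volume). *Let $\phi\in\mathcal F$, and let $Q$ be an axis-parallel cube of side $w$. Up to a null set, $Q$ is a disjoint union of at most $C$ open definable sets $U$. Each carries a definable $C^1$ map $\psi:U\to\mathbb R^k$ and a set $J$ of $k$ coordinates such that:*

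*(i) $\phi$ is a function of $\psi$ on $U$;*

*(ii) the minor $\det\partial_J\psi$ is nonzero and has the largest modulus among the $k\times k$ minors of $D\psi$;*

*(iii) the function $H(t)=\sup\{|\det\partial_J\psi(z)|^{-1}:z\in U,\ \psi(z)=t\}$ satisfies $\int_{\psi(U)}H\le Cw^k$.*

*Proof.* Discard a null set so that $\phi$ is $C^1$. At each point, choose components of $\phi$ whose gradients form a basis of the row space of $D\phi$. Append coordinate functions until the resulting map $\psi$ has rank $k$. Then $\ker D\psi\subset\ker D\phi$. Choose $J$ as in (ii). There are finitely many possible pairs $(\psi,J)$. Partition $Q$ by the first admissible pair and pass to interiors.

On each part, a fiber of $\psi$ is a $C^1$ manifold, and $\phi$ is constant on each of its components. By (O2), $\phi$ takes at most $C$ values on the fiber. Split the part by the lexicographic rank of $\phi(z)$ among these values, and pass to interiors again. This gives (i) and (ii).

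Fix $R<\infty$. By (O3), there is a definable $\sigma:\psi(U)\to U$ with

$$\psi(\sigma(t))=t,\qquad|\det\partial_J\psi(\sigma(t))|^{-1}\ge\tfrac12\min\{H(t),R\}.$$

Almost everywhere, $\sigma$ is $C^1$ and $D\psi(\sigma)D\sigma$ is the identity. For a set $I$ of $k$ coordinates, let $\sigma_I$ denote those components of $\sigma$. The Cauchy–Binet formula and (ii) give

$$1\le|\det\partial_J\psi(\sigma(t))|\sum_I|\det D\sigma_I(t)|.$$

On the open set where $\det D\sigma_I\ne0$, the fibers of $\sigma_I$ are discrete, so by (O2) they have at most $C$ points. The image of $\sigma_I$ lies in a $k$-cube of side $w$. The area formula gives $\int|\det D\sigma_I|\le Cw^k$. Hence $\int\min\{H,R\}\le Cw^k$ uniformly in $R$, and (iii) follows by monotone convergence. □

Fix $b\in(0,1/2]$ so that $|\ell\cdot z|\le1/8$ for all $\ell\in[-b,b]^d$ and $z\in\mathcal X$. Let $\mathbb E_\ell$ denote the average over $\ell\in[-b,b]^d$.

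Let $D$ be a bounded Borel set of positive measure and $S$ a Borel map on $D$. Write $\mathbb E_D[\,\cdot\mid S]$ for conditional expectation under the uniform law on $D$, and $\nu_z$ for the conditional law given $S=S(z)$. Call $z$ *$(\ell,\delta)$-thin* if some closed interval of length $\delta$ contains $\ell\cdot z'$ with $\nu_z(dz')$-probability at least $1-1/(8d)$.

**Proposition 1** (Few Thin Fibers). *If $D$ lies in an axis-parallel cube of side $w$ and $S\in\mathcal S(\mathcal F,N)$, then for every $\delta>0$,*

$$\mathbb E_\ell\,\big|\{z\in D:z\text{ is }(\ell,\delta)\text{-thin}\}\big|\le CNw^k\delta^m.$$

*Proof. Step 1: one fiber.* Let $\nu$ be a law under which the $m$ coordinates $z_{J^c}$ have a density bounded by $M$. Fix the components $\ell_J$. Let $\mathcal K$ be the set of $\ell_{J^c}\in[-b,b]^m$ for which some interval of length $\delta$ contains $\ell\cdot z$ with $\nu$-probability at least $1-1/(4d)$.

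Take $u_0,\dots,u_m\in\mathcal K$. Since $m+1\le d$, the corresponding events hold together with probability at least $3/4$. On their intersection, each $(u_i-u_0)\cdot z_{J^c}$ lies in a fixed interval of length $2\delta$. Therefore

$$\tfrac34\,|\det(u_1-u_0,\dots,u_m-u_0)|\le M(2\delta)^m.$$

Choose points in the closure of $\mathcal K$ that maximize the left side. If the maximum is zero, $\mathcal K$ is null. Otherwise Cramer's rule places $\mathcal K$ inside $\{u_0+\sum_i c_i(u_i-u_0):|c_i|\le1\}$. In either case $|\mathcal K|\le CM\delta^m$.

*Step 2: integration over fibers.* Apply Lemma 1 to each of the $N$ maps, and intersect its pieces with $D$ and with the corresponding label class. This partitions $D$, up to a null set, into at most $CN$ Borel parts. Let $\widetilde S$ record the part and the value of its map $\psi$. Then $S$ is a function of $\widetilde S$.

On each piece $U$, the map $z\mapsto(\psi(z),z_{J^c})$ is a local diffeomorphism, and by (O2) it is at most $C$-to-one. The image of Lebesgue measure on any Borel subset of $U$ thus has density at most $CH(t)$ at $(t,y)$. On a given part, let $q(t)$ be the density of the image of Lebesgue measure under $\psi$. The conditional density of $z_{J^c}$ given $\psi=t$ is at most $CH(t)/q(t)$.

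By Step 1, the fibers of $\widetilde S$ in this part that are thin at level $1-1/(4d)$ have expected volume at most

$$C\delta^m\int_{\{q>0\}}\frac{H(t)}{q(t)}\,q(t)\,dt\le Cw^k\delta^m.$$

*Step 3: return to $S$.* The conditional law on a fiber of $S$ is a mixture of conditional laws on fibers of $\widetilde S$. If the former is thin at level $1-1/(8d)$, Markov's inequality shows that at least half of the mixture is thin at level $1-1/(4d)$. Summing over parts completes the proof. □

The next lemma is needed only for Theorem 3.

**Lemma 2** (Tubes and Derivatives). *(a) Let $\Gamma$ range over a definable family of closed nowhere dense sets. If $Q$ is an axis-parallel cube of side $w$ and $0<\eta\le w$, then $|\{z\in Q:\operatorname{dist}(z,\Gamma)\le\eta\}|\le C\eta w^{d-1}$.*

*(b) Let $v$ range over a definable family of functions on $\mathbb R^d$ bounded by $2$, and fix $j$. There is a definable family of closed nowhere dense sets $\Gamma$ such that $v$ is $C^j$ off $\Gamma$, with $|\partial^\alpha v(z)|\le C\operatorname{dist}(z,\Gamma)^{-|\alpha|}$ for $|\alpha|\le j$.*

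*Proof.* (a) Since $\Gamma$ is null, there is a grid of mesh $\eta$ with no vertex in $\Gamma$. For each closed grid cube that meets both $\Gamma$ and the $\eta$-neighborhood of $Q$, take a face of least dimension that meets $\Gamma$. This dimension is at least one, and $\Gamma$ misses the relative boundary of the face. So the face contains a whole component of the intersection of $\Gamma$ with its affine span.

There are at most $C(w/\eta)^{d-1}$ such spans. Each has at most $C$ components by (O2), and each face belongs to at most $2^d$ cubes. Hence at most $C(w/\eta)^{d-1}$ grid cubes occur, which gives the bound.

(b) Let $\Gamma$ consist of the points near which $v$ is not $C^{j+1}$, together with the boundaries of the zero sets of its partial derivatives of order at most $j+1$. On a ball disjoint from $\Gamma$, each of these derivatives has constant sign. So each derivative $F$ of order less than $j$ is convex or concave along coordinate lines. Such a function on $[t-\rho,t+\rho]$ satisfies $|F'(t)|\le2\sup|F|/\rho$. Take $\rho=\operatorname{dist}(z,\Gamma)/2$ and use induction on $|\alpha|$. □

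## B Hidden Perturbations and Testing

Given $D$, $S$, a slope $\ell$, a height $\Delta>0$ and a function $0\le\chi\le1$, we seek a density perturbation $g$ that vanishes off $D$ and satisfies

$$\mathbb E_D[g\mid S]=0,\qquad\int_D\big(\mathbb E_D[\Delta\chi+(\ell\cdot z)g\mid S]\big)^2dz\le\Delta^2v.\tag{3}$$

The number $v$ measures the volume on which the bump $\Delta\chi$ remains visible. The choice $g=0$ always works with $v=\int_D\chi^2$.

**Lemma 3** (Bounded Hiding). *Let $D$ lie in an axis-parallel cube of side $w$, and let $S\in\mathcal S(\mathcal F,N)$. For every $\ell$ there is a Borel $g$ with $|g|\le1/4$ that satisfies (3), where $\mathbb E_\ell v\le Cw^k\min\{N\Delta^m,w^m\}$.*

*Proof.* Define

$$Z=\ell\cdot z-\mathbb E_D[\ell\cdot z\mid S],\qquad\varsigma=\mathbb E_D[\,|Z|\mid S],\qquad\zeta=\operatorname{sign}Z-\mathbb E_D[\operatorname{sign}Z\mid S].$$

Then $|\zeta|\le2$, $\mathbb E_D[\zeta\mid S]=0$ and $\mathbb E_D[(\ell\cdot z)\zeta\mid S]=\varsigma$.

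Take $\delta=128d\Delta$. At a point that is not $(\ell,\delta)$-thin, $\varsigma\ge\delta/(16d)=8\Delta$. At such points set $g=-\Delta\,\mathbb E_D[\chi\mid S]\,\zeta/\varsigma$, and set $g=0$ elsewhere. Then $|g|\le1/4$ and $\mathbb E_D[g\mid S]=0$.

The second conditional expectation in (3) vanishes off the thin set and is at most $\Delta$ on it. So $v$ may be taken to be the volume of the thin set. Now use Proposition 1 and $|D|\le w^d$. □

Fix a smooth function $\chi_0$ supported in $B(0,1/3)$, with $0\le\chi_0\le1=\chi_0(0)$.

**Lemma 4** (Smooth Hiding). *Let $k=1$ and $S\in\mathcal F$, and let $\mathcal A_1$ be semialgebraic. Let $Q$ be the open cube of side $w\le1$ centered at $x\in\mathcal B$. Put $D=\mathcal A_1\cap Q$ and $\chi=\chi_0((\cdot-x)/w)$. For every $\epsilon\in(0,1/2]$ and every $\ell$, there is $g$ with compact support in $D$ that satisfies (3), where*

$$\|g\|_{C^\beta}\le\frac{C\Delta}{\epsilon\,w^{1+\beta}},\qquad\mathbb E_\ell v\le Cw^d\epsilon^\kappa\log^2(1/\epsilon).$$

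*Proof.* Writing $g(z)=(\Delta/w)G((z-x)/w)$ reduces the claim to $x=0$ and $w=\Delta=1$. The rescaled sets and maps still form definable families. We construct $G$ with $\|G\|_{C^\beta}\le C/\epsilon$, and a function $0\le\varrho\le1$, such that

$$\int_DF(S)\,G=0,\qquad\int_DF(S)\{\chi_0+(\ell\cdot z)G\}=\int_DF(S)\,\varrho\tag{4}$$

for every bounded Borel $F$. By Jensen's inequality, (3) then holds with $v=\int_D\varrho$.

*Step 1: normalizing the summary.* Intersect the pieces of Lemma 1 with the interior of $D$. On each resulting piece, $H$ is definable and integrable, so it is finite except at finitely many points. Choose a section $\sigma$ as in the proof of Lemma 1, now with $R=\infty$. The identity $\nabla\psi(\sigma)\cdot\sigma'=1$ gives $\max_i|\sigma_i'|\ge H/(2d)$.

Remove boundedly many points from the range of $\psi$, so that on each remaining interval $\sigma$ is $C^1$ and one fixed coordinate $\sigma_i$ attains this maximum. That coordinate is strictly monotone on the interval. Replace $\psi$ by $\sigma_i\circ\psi$ on its preimage. We obtain at most $C$ open pieces, covering almost all of $D$, on which $S$ is a function of $\psi$ and

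$$|\psi|\le1,\qquad\|\nabla\psi\|_2\ge1/(2d).$$

It suffices to prove (4) on each piece, with $\psi$ in place of $S$.

*Step 2: bands and layers.* Apply Lemma 2 to $\psi$, extended by zero. It gives $|\{\|\nabla\psi\|_2\ge A\}|\le C/A$. After discarding volume $C\epsilon^{1/\beta}$, we are left with at most $C\log(1/\epsilon)$ dyadic bands

$$W=\{A\le\|\nabla\psi\|_2<2A\}.$$

Fix a band. Apply Lemma 2(b) to the components of $A^{-1}\nabla\psi\,\mathbf 1_W$, and add $\mathrm{bd}(W)$ to $\Gamma$. On the open set $W^\circ=W\setminus\Gamma$,

$$|\partial^\alpha\psi(z)|\le CA\operatorname{dist}(z,\Gamma)^{1-|\alpha|},\qquad1\le|\alpha|\le\lceil\beta\rceil+1.\tag{5}$$

Put $\eta_1=\epsilon^{1/(1+\beta)}$. Let $\eta(z)$ be the largest number of the form $2^{-i}\eta_1$, with $i\ge0$, that does not exceed $\operatorname{dist}(z,\Gamma)$. The ball $B(z,\eta(z)/2)$ lies in $W^\circ$, and on it $\eta(\cdot)$ stays within a factor two of $\eta(z)$.

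Discard the points with $\eta(z)<\epsilon^{1/\beta}$. By Lemma 2(a), they have volume at most $C\epsilon^{1/\beta}$. At most $C\log(1/\epsilon)$ layers $\{\eta(z)=\eta\}$ remain. To each layer attach the length

$$\rho=\epsilon\,\eta^{-\beta}\in[\eta,1].$$

*Step 3: thin points in a layer.* We split each layer into at most $C$ blocks, ignoring null ones. The laws $\nu_z$ and thinness are defined within each block, using the statistic $\psi$. We claim that every block satisfies

$$\mathbb E_\ell\,|\{(\ell,2\rho)\text{-thin points}\}|\le C\eta\rho^{d-2}\le C\epsilon^\kappa.\tag{6}$$

The second inequality holds because $\eta\rho^{d-2}$ is monotone in $\eta\in[\epsilon^{1/\beta},\eta_1]$, with endpoint values $\epsilon^{1/\beta}$ and $\epsilon^{(d-1)/(1+\beta)}$.

The top layer is taken as one block. There $\rho=\eta$, and (6) is Proposition 1.

Any other layer $E_0$ lies within $2\eta$ of $\Gamma$. By Lemma 2(a), it contains no cube of side $C_1\eta$ for a large constant $C_1$. Define

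$$E_i=\{z:z+[0,C_1\eta]e_i\subset E_{i-1}\},\qquad i=1,\dots,d.$$

Then $E_d$ is empty, so the sets $E_{i-1}\setminus E_i$ partition $E_0$. By (O2), each line parallel to $e_i$ meets $E_{i-1}\setminus E_i$ in at most $C$ intervals, each of length at most $C_1\eta$. Splitting by the order of these intervals gives blocks $E$ that meet each such line in at most one short interval.

Let $l(z)$ be the left endpoint of the interval containing $z$, and define

$$\Lambda(z)=z+(\rho/\eta-1)(z_i-l(z))\,e_i.$$

This map is definable and injective on $E$. It multiplies Lebesgue measure by $\rho/\eta$ and moves points by at most $C\rho$. So it carries the conditional laws given $\psi$ to those given $\psi\circ\Lambda^{-1}$, and it carries $(\ell,2\rho)$-thin points to $(\ell,C\rho)$-thin points. Proposition 1, applied to $\psi\circ\Lambda^{-1}$ on $\Lambda(E)$, bounds the expected volume of the latter by $C\rho^{d-1}$. Dividing by $\rho/\eta$ proves (6).

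Call a point *good* if it is neither discarded nor thin. Summing over pieces, bands and layers, the other points have expected volume at most $C\epsilon^\kappa\log^2(1/\epsilon)$.

For good $z$, let $\nu_z^*$ be $\nu_z$ conditioned on $\{z':|\ell\cdot(z'-z)|>\rho\}$. This event has probability at least $1/(8d)$, so $\nu_z^*\le8d\,\nu_z$. Consequently, within each block,

$$\int_{\text{good}}\nu_z^*(dz')\,dz\le8d\,dz'.\tag{7}$$

*Step 4: local transport.* For $z\in W^\circ$, let $i$ be the first index that maximizes $|\partial_i\psi(z)|$, and set

$$\Theta_z(y)=\big(A^{-1}\{\psi(y)-\psi(z)\},\ (y_j-z_j)_{j\ne i}\big).$$

The matrix $D\Theta_z(z)$ and its inverse are bounded by a constant. By (5), after dilation by $1/\eta(z)$ the inverse function theorem applies with uniform constants.

Let $z,z'$ lie in the same layer, with $\psi(z)=\psi(z')$. For a small constant $c_1<1/2$, the map $\Phi=\Theta_{z'}^{-1}\circ\Theta_z$ is then a diffeomorphism from $B(z,c_1\eta)$ into $B(z',\eta/2)$. It satisfies $\psi\circ\Phi=\psi$, and the derivatives of $\Phi$ and $\Phi^{-1}$ of order $j$ are at most $C\eta^{1-j}$ for $1\le j\le\lceil\beta\rceil+1$. Since $\eta\le\rho$, we may also take $c_1$ so small that $|\ell\cdot(z'-z)|>\rho$ implies $|\ell\cdot(\Phi(y)-y)|\ge\rho/2$ throughout the ball.

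Define a continuous partition of unity on $W^\circ$ by

$$\widetilde\pi_z(y)=\eta(z)^{-d}\chi_0\Big(\frac{y-z}{c_1\eta(z)}\Big),\qquad\pi_z(y)=\frac{\widetilde\pi_z(y)}{\int_{W^\circ}\widetilde\pi_{z''}(y)\,dz''}.$$

Because $\eta(\cdot)$ varies slowly, the denominator is bounded above and below, and its derivatives of order $j$ are at most $C\eta(y)^{-j}$. Hence $\int\pi_z(y)\,dz=1$ and $|\partial^\alpha\pi_z|\le C\eta(z)^{-d-|\alpha|}$. Now set

$$u_{z,z'}(y)=\frac{\chi_0(y)\pi_z(y)}{\ell\cdot(\Phi(y)-y)},\qquad G=\int_{\text{good}}\int\big(u_{z,z'}-\Phi_\#u_{z,z'}\big)\,\nu_z^*(dz')\,dz,$$

where $\Phi_\#u=(u\circ\Phi^{-1})|\det D\Phi^{-1}|$, extended by zero.

*Step 5: verification.* Since $\psi\circ\Phi=\psi$, a change of variables gives, for $u=u_{z,z'}$,

$$\int F(\psi)(u-\Phi_\#u)=0,\qquad\int F(\psi)(\ell\cdot y)(u-\Phi_\#u)=-\int F(\psi)\chi_0\pi_z.$$

So (4) holds with $\varrho=\chi_0(1-\int_{\text{good}}\pi_z\,dz)$. As $\int\pi_z(y)\,dy\le C$, the integral of $\varrho$ is at most $C$ times the volume of the points that are not good. This gives the bound on $\mathbb E_\ell v$.

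The functions $u_{z,z'}$ and $\Phi_\#u_{z,z'}$ are supported within $\eta/2$ of $z$ and $z'$ respectively. Their derivatives are bounded by $C\rho^{-1}\eta^{-d-|\alpha|}$. Using (7) for the second function, the contribution $G_\eta$ of one layer satisfies

$$|\partial^\alpha G_\eta|\le C\rho^{-1}\eta^{-|\alpha|}=C\epsilon^{-1}\eta^{\beta-|\alpha|},\qquad|\alpha|\le\lceil\beta\rceil.$$

Interpolating between the two highest orders gives $\|G_\eta\|_{C^\beta}\le C/\epsilon$. Each $G_\eta$ has compact support in $W^\circ$, inside the set where $\eta(\cdot)\in[\eta/2,2\eta]$. Every point therefore lies in at most three of the supports, over all layers, bands and pieces. Hence $\|G\|_{C^\beta}\le C/\epsilon$. □

**Lemma 5** (Testing). *Let $D_1,\dots,D_M\subset\mathcal A_1$ be disjoint Borel sets of positive measure. Let $\chi_j:\mathcal X\to[0,1]$ have disjoint supports and vanish on $\mathcal A_1\setminus D_j$. Fix $\ell\in[-b,b]^d$, $\Delta\le1/8$ and Borel maps $S_j$. Suppose that $|g_j|\le1/4$, that $(D_j,S_j,\chi_j,g_j,v_j)$ satisfies (3), and that*

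$$n\Delta^2\,\frac1M\sum_jv_j\le\frac{|\mathcal X|}{44}\log(2M).\tag{8}$$

*For $\omega\in\{\pm1\}^M$, let $P_\omega$ have Bernoulli potential outcomes and*

$$f=\frac{1+\sum_j\omega_jg_j}{|\mathcal X|},\qquad\mu_0=\tfrac12+\ell\cdot z,\qquad\mu_1=\mu_0+\Delta\sum_j\omega_j\chi_j.$$

*Then for any Borel functions $\widehat t_j$ of $\mathcal D_n(S_j)$, some $\omega$ satisfies $P_\omega\{\max_j|\widehat t_j-\omega_j\Delta|\ge\Delta\}>1/20$. The same inequality holds with $f$ replaced by a continuous density with values in $[3/4,5/4]/|\mathcal X|$.*

*Proof.* We use Lemma 1 of CausalSmith [2026], which states the following. Let $\omega$ be uniform, and let $Z_0,\dots,Z_M$ be standard Borel blocks that are independent given $\omega$. Suppose the law of $Z_j$ depends only on $\omega_j$, and that of $Z_0$ does not depend on $\omega$. If each guess $\widehat\omega_j$ uses $Z_j$ only through a statistic whose two laws have total variation distance $\mathrm{TV}_j$, then

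$$\Pr(\widehat\omega\ne\omega)\ge\tfrac12\Big(1-\prod_j\mathrm{TV}_j\Big).$$

To see this, couple the two versions of each block so that their statistics agree with probability $1-\mathrm{TV}_j$. If they agree at some $j$, flipping $\omega_j$ leaves $\widehat\omega_j$ unchanged, so at most half of the sign vectors are guessed correctly.

Since $\int g_j=0$, the probability of $D_j$ is $|D_j|/|\mathcal X|$ for every $\omega$. Condition on which units fall in which $D_j$. Let $Z_j$ be the data $(X_i,Y_i)$ of the $n_j$ units in $D_j$, and let $Z_0$ be the remaining data. These blocks have the structure just described. Moreover, $\widehat t_j$ uses $Z_j$ only through the pairs $(Y_i,S_j(X_i))$.

Within $D_j$, the law of $S_j(X)$ does not depend on $\omega_j$, by (3). The two conditional success probabilities given $S_j$ lie in $[1/4,3/4]$ and differ by

$$2\,\mathbb E_{D_j}[\Delta\chi_j+(\ell\cdot z)g_j\mid S_j].$$

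In this range, the Bernoulli divergence is at most $16/3$ times the squared difference. So the summarized block has Kullback–Leibler divergence $K_j\le22\,n_j\Delta^2v_j/|D_j|$.

By (8) and Markov's inequality, $M^{-1}\sum_jK_j\le\log(2M)$ with probability at least $1/2$. On that event, the inequality $1-\mathrm{TV}_j\ge e^{-K_j}/2$ [Tsybakov, 2009, Lemma 2.6] and Jensen's inequality give $\sum_j(1-\mathrm{TV}_j)\ge1/4$. Hence the signs of the $\widehat t_j$ contain an error with probability at least $(1-e^{-1/4})/4>1/20$. A sign error forces $|\widehat t_j-\omega_j\Delta|\ge\Delta$, and some $\omega$ attains at least the average probability.

Finally, periodic mollification on $\mathcal X$ approximates $f$ in $L^1$ by continuous densities with the same bounds. For fixed $n$, probabilities converge under this approximation, so the strict inequality persists. □

## C Local Fitting from Summaries

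Let $r_p(u)$ be the vector of monomials of degree at most $p$. For every $c>0$ there is $c'>0$ such that

$$\int_E(\vartheta^\top r_p(u))^2du\ge c'\|\vartheta\|_2^2\qquad\text{whenever }E\subset[-1,1]^d,\ |E|\ge c.\tag{9}$$

Indeed, a nonzero polynomial vanishes only on a null set. By compactness of the unit sphere, there is $\varepsilon>0$ such that $|\{u\in[-1,1]^d:|\vartheta^\top r_p(u)|\le\varepsilon\}|\le c/2$ for every unit vector $\vartheta$.

**Lemma 6** (Uniform Fitting). *Let $\Delta\ge n^{-1/2}$ be sufficiently small, and let $nV\Delta^2\ge c\log n$. Suppose each $x\in\mathcal B$ has a summary $S_x$ and, for each arm $t$, the following law-independent objects of bounded dimension and norm:*

- *a vector $\mathbf e$;*
- *a vector function $\xi$ and a square-matrix function $\Xi$ of $(T,S_x(X))$, which vanish unless $X$ lies in a given subset of $\mathcal A_t$ of volume at most $CV$.*

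*Suppose also that every $P$ in a subclass of $\mathcal P$ admits $\vartheta$ with $\|\vartheta\|\le C$ and*

$$\|(V^{-1}\mathbb E\,\Xi)^{-1}\|\le C,\qquad\|V^{-1}\mathbb E[\xi\mu_t(X)-\Xi\vartheta]\|\le C\Delta,\qquad|\mathbf e^\top\vartheta-\mu_t(x)|\le C\Delta.\tag{10}$$

*Then a point-indexed rule using these summaries has expected sup-loss at most $C\Delta$ over the subclass.*

*Proof.* Let $Y^*$ be $Y$ clipped to $[-1/\Delta,1/\Delta]$, so that $|\mathbb E[Y^*-Y\mid X]|\le L\Delta$. Estimate $\mu_t(x)$ by $\mathbf e^\top\widehat\vartheta$, where

$$\widehat\vartheta=\Big(\sum_i\Xi_i\Big)^{-1}\sum_i\xi_iY_i^*,$$

and $\widehat\vartheta=0$ if the matrix is singular. Clip the difference of the two arm estimates to $[-2L,2L]$.

The entries of $\xi Y^*-\Xi\vartheta$ and of $\Xi$ are bounded by $C/\Delta$ and have second moments at most $CV$. Apply Bernstein's inequality to their sums divided by $nV$. With probability at least $1-Cn^{-d}$, these differ from their means by at most

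$$C\sqrt{\frac{\log n}{nV}}+\frac{C\log n}{nV\Delta}\le C\Delta.$$

By (10), the estimation error is then at most $C\Delta$.

Take a $\Delta$-net of $\mathcal B$ with at most $Cn^{d/2}$ points. At each query point, use the summary and the estimate of a nearest net point. Since $\tau_P$ is Lipschitz, a union bound gives risk at most $C\Delta+Cn^{-d/2}\le C\Delta$. □

## D Proofs of the main results

*Proof of Theorem 1.* Write $a=a_{n,N}$ and $w=a^{1/s}$. For large $n$, uniformly in $N$,

$$n^{-1/2}\le a\le(\log n/n)^{1/(2+d)}.$$

*Lower bound.* Some coordinate projection of $\mathcal B$ contains an interval. So there are $M\ge c/w$ points $x_j\in\mathcal B$ whose centered open cubes $Q_j$ of side $w$ are disjoint and lie in $\mathcal X$. In particular, $\log M\ge c\log n$.

Fix a rule and put

$$D_j=Q_j\cap\mathcal A_1,\qquad S_j=S_{x_j},\qquad\chi_j=\chi_0((\cdot-x_j)/w),\qquad\Delta=c_*a,$$

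where $c_*\le1$ is a small constant. Apply Lemma 3 for each $j$ and average over $\ell$. This gives one slope $\ell$ for which

$$M^{-1}\sum_jv_j\le Cw^k\min\{Na^m,w^m\}.$$

By (2), the left side of (8) is at most $Cc_*^2\log n$, so (8) holds for small $c_*$.

The sum of bumps has $C^s$ norm at most $C\Delta w^{-s}=Cc_*$. Hence the law with continuous density supplied by Lemma 5 belongs to $\mathcal P$. It has $\tau_P(x_j)=\omega_j\Delta$, so the risk is at least $\Delta/20$.

*Upper bound.* Put $\Delta=a$ and $q=\lfloor((N-1)/2)^{1/m}\rfloor\ge1$. Let $q_0$ be a large constant chosen below, and reset $q=1$ if $q<q_0$. Define

$$h=\min\{q\Delta,w\},\qquad V=w^kh^m.$$

By (2), $nV\Delta^2\ge c\log n$.

Fix $x\in\mathcal B$ and an arm $t$. For an orthogonal matrix $O$, consider the box

$$\mathcal C_t=x+O\big([-w,w]^k\times[-h,h]^m\big).$$

Since $k\ge1$, the last $m$ coordinates of a uniform unit vector have a density bounded below near zero. So for Haar-distributed $O$, each point of $B(x,w)$ lies in the box with probability at least $c(h/w)^m$. By (1), some $O$ gives $|\mathcal A_t\cap\mathcal C_t|\ge cV$. The constant does not depend on $q_0$.

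Let $u\in[-1,1]^d$ be the rescaled coordinates in this box. Cut $[-1,1]^m$ into $q^m$ equal cells. Let $\widetilde u$ keep the first $k$ coordinates of $u$ and replace the others by the center of their cell. The corresponding location $\widetilde z$ satisfies $\|\widetilde z-z\|_2\le Ch/q\le C\Delta$.

Give each point of $\mathcal A_t\cap\mathcal C_t$ a label that records its arm and its cell. Give one further label to all other points. This uses $2q^m+1\le N$ labels. On arm $t$, let the linear map be the first $k$ coordinates of $O^\top z$. The resulting summary determines $\widetilde u$.

If $q=1$, restrict $r_p$ to monomials in the first $k$ coordinates. Take

$$\xi=\mathbf 1\{X\in\mathcal A_t\cap\mathcal C_t\}\,r_p(\widetilde u),\qquad\Xi=\xi\xi^\top,\qquad\mathbf e=r_p(0).$$

If $q=1$, then $r_p(\widetilde u)=r_p(u)$. Otherwise $\|r_p(\widetilde u)-r_p(u)\|\le C/q_0$. For large $q_0$, (9) and $f\ge1/L$ therefore give the first condition in (10).

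Let $\vartheta$ contain the rescaled Taylor coefficients of $\mu_t$ at $x$. Then $\mathbf e^\top\vartheta=\mu_t(x)$, and on the box

$$|\mu_t(z)-\vartheta^\top r_p(\widetilde u)|\le C\|z-\widetilde z\|_2+Cw^s\le C\Delta.$$

This includes $q=1$, because the last $m$ coordinates of $\widetilde u$ are then zero. The other two conditions in (10) follow, and Lemma 6 completes the proof. □

*Proof of Theorem 2.* (a) Fix a summary. Apply Lemmas 3 and 5 with $M=1$, $D_1=\mathcal A_1$, $\chi_1\equiv1$ and $\Delta=c_*(nN)^{-1/(2+m)}$. Some $\ell$ has $v_1\le CN\Delta^m$, so (8) holds for small $c_*$. The regressions are affine, and $\tau_P\equiv\omega_1\Delta$.

(b) *Lower bound.* Part (a) gives the term $(nN)^{-1/3}$. For the other term, put $h=n^{-1/(2s+1)}$. Let $\chi_1$ be the indicator of the $2h$-neighborhood of $\mathcal B$, mollified at scale $h$. It equals one on $\mathcal B$, has support of area at most $Ch$, and satisfies $\|\chi_1\|_{C^s}\le Ch^{-s}$. Apply Lemma 5 with $M=1$, $D_1=\mathcal A_1$, $g_1=0$, $\ell=0$ and $\Delta=c_*h^s$.

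*Upper bound.* Let $\Delta$ be the claimed rate, and put $h=\min\{c_1N\Delta,\Delta^{1/s}\}$ for a small constant $c_1$. Then $n\Delta^2h\ge c_1$.

For a point $z$ within $h$ of $\mathcal B$, take the first covering graph that lies within $h$ of $z$. Write it as $z_2=F(z_1)$ in its own rotated coordinates, with $F$ extended to a Lipschitz function on $\mathbb R$. Record $z_1$. Let the label contain the index of the graph and the integer $\lfloor(z_2-F(z_1))/\Delta\rfloor$. All other points receive one further label.

The number of labels is at most $C(1+h/\Delta)$, which is at most $N$ for small $c_1$ and large $N_0$. For points within $h$ of $\mathcal B$, the summary determines a point $\widetilde z$ with $\|\widetilde z-z\|_2\le\Delta$. Enlarging $N_0$ and $n_0$ makes $\Delta/h$ as small as needed.

Choose a maximal $h$-separated set of points $x_j\in\mathcal B$. It has at most $C/h$ elements. Partition $\mathcal B$ into Borel sets $\mathcal B_j\subset B(x_j,h)$. In each arm, regress $Y$ on $r_p((\widetilde X-x_j)/h)$ among the units with $\|\widetilde X-x_j\|_2\le h$. Integrate the difference of the two fitted polynomials over $\mathcal B_j$ against $\Pi$, sum over $j$, and clip to $[-2L,2L]$. Use zero if any Gram matrix is singular.

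By (1), (9) and the smallness of $\Delta/h$, the expected Gram matrices divided by $nh^2$ have eigenvalues in $[c,C]$. Also $nh^2\ge c_1h/\Delta^2\ge cn^{1/3}$. By Bernstein's inequality, all the empirical matrices obey bounds of the same form outside an event of probability $O(1/n)$.

Condition on locations outside that event. The unclipped estimator is linear in the outcomes and has bias at most $C(\Delta+h^s)\le C\Delta$. The windows have bounded overlap and $\Pi(\mathcal B_j)\le Ch$, so each weight is at most $C/(nh)$. At most $Cnh$ weights are nonzero. The variance is therefore at most $C/(nh)\le C\Delta^2$. □

*Proof of Theorem 3. Lower bound.* Put $a=(n\log n)^{-\gamma}$, $w=a^{1/s}$ and $\Delta=c_*a$. Use the cubes and bumps from the proof of Theorem 1.

If $\beta\ge s-1$, take $g_j=0$ and $\ell=0$. Then $n\Delta^2w^d\le c_*^2$, and (8) holds.

If $\beta<s-1$, apply Lemma 4 with $\epsilon=a/w^{1+\beta}$, which tends to zero polynomially in $n$. By the definition of $\gamma$,

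$$a^2w^d\epsilon^\kappa=a^{1/\gamma}=(n\log n)^{-1}.$$

Averaging gives one slope $\ell$ for which the left side of (8) is at most $Cc_*^2\log n$. The functions $g_j$ have disjoint supports and $C^\beta$ norms at most $Cc_*$.

In both cases, for small $c_*$, the laws $P_\omega$ of Lemma 5 belong to $\mathcal P_\beta$ without mollification. The risk is therefore at least $\Delta/20$.

*Upper bound.* We may assume $\beta\le s-1$, because a larger $\beta$ implies a $C^{s-1}$ bound and leaves $\gamma$ unchanged.

*Step 1: a finitely valued kernel.* Fix distinct points $t_0^\circ,\dots,t_p^\circ\in(-1,1)$. The polynomial map

$$(t_0,\dots,t_p)\longmapsto\Big(\sum_l\int_{t_l^\circ}^{t_l}t^i\,dt\Big)_{0\le i\le p}$$

vanishes at $t^\circ$, where its Jacobian is a Vandermonde matrix. So it has a semialgebraic local inverse. For a large constant $A$ and $|y|\le1$, let $(t_l(y))_l\in(-1,1)^{p+1}$ be the preimage of $(y/A,0,\dots,0)$. Define

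$$K(y,t)=A\sum_l\big(\mathbf 1\{t\le t_l(y)\}-\mathbf 1\{t\le t_l^\circ\}\big).$$

This function is semialgebraic and takes finitely many values. It satisfies $\int_{-1}^1K(y,t)F(t)\,dt=yF(0)$ for every polynomial $F$ of degree at most $p$.

*Step 2: the window.* Put $\Delta=(\log n/n)^\gamma$ and $w=\Delta^{1/s}$. Choose the number $k'$ of long directions and the thickness $h$ as follows.

- If $(d-2)\beta\le1$, use a *tube*: $k'=1$ and $h=\Delta^{1/(1+\beta)}$.
- Otherwise use a *slab*: $k'=d-1$ and $h=(\Delta/w)^{1/\beta}$.

In both cases,

$$h\le w,\qquad h^{1+\beta}\le\Delta,\qquad n\Delta^2w^{k'}h^{d-k'}=\log n.$$

Fix $x\in\mathcal B$ and an arm $t$. By (1) and Lemma 2(a), there is $y_t\in B(x,w)$ with $B(y_t,cw)\subset\mathcal A_t$. Inside this ball, place a box centered at $y_t$ whose first axis, extended to a line, passes through $x$. Give it half-length $c'w$ in the first $k'$ directions and $c'h$ in the others. Let $u=(u',u'')\in[-1,1]^{k'}\times[-1,1]^{d-k'}$ be its rescaled coordinates, and let $V$ be the Jacobian of $u\mapsto z$. In these coordinates, $x=(u_x',0)$ with $\|u_x'\|\le C$.

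*Step 3: the summary.* For multi-indices $\alpha$ in the $k'$ long variables with $|\alpha|\le2p$, define on the box

$$Z_\alpha=u_1^\alpha\prod_{i\ge2}K(1,u_i)\quad\text{(tube)},\qquad Z_\alpha=K\big((u')^\alpha,u_d\big)\quad\text{(slab)},$$

and set $Z_\alpha=0$ elsewhere. For polynomials $F$ of degree at most $p$,

$$\int Z_\alpha(u',u'')F(u'')\,du''=(u')^\alpha F(0).\tag{11}$$

The list of $K$-values appearing in these formulas has boundedly many possibilities. Number them by positive integers $j$. Put $S_x=u_1+3j$ on the two arm boxes, and $S_x=0$ elsewhere. These scalar maps belong to one semialgebraic family, and $(T,S_x)$ determines every $Z_\alpha$.

*Step 4: the conditions of Lemma 6.* Take

$$\xi=(Z_\alpha)_{|\alpha|\le p},\qquad\Xi=(Z_{\alpha+\alpha'})_{|\alpha|,|\alpha'|\le p},\qquad\mathbf e=r_p(u_x').$$

Regard $f$ and $\mu_t$ as functions of $u$. By (11) and a Taylor expansion of $f$ in $u''$,

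$$V^{-1}\mathbb E\,\Xi=\int r_p(u')r_p(u')^\top f(u',0)\,du'+O(h^\beta).$$

This matrix has a bounded inverse for large $n$.

Let $\vartheta^\top r_p(u')$ be the Taylor polynomial of $\mu_t(u',0)$ at zero. Then $|\vartheta_{\alpha'}|\le Cw$ for $\alpha'\ne0$, and $|\mathbf e^\top\vartheta-\mu_t(x)|\le Cw^s$. The entry of $\xi\mu_t-\Xi\vartheta$ with index $\alpha$ is

$$Z_\alpha\{\mu_t(u)-\mu_t(u',0)\}+Z_\alpha\{\mu_t(u',0)-\vartheta^\top r_p(u')\}+\sum_{\alpha'\ne0}\vartheta_{\alpha'}\big\{(u')^{\alpha'}Z_\alpha-Z_{\alpha+\alpha'}\big\}.$$

We integrate each of the three terms against $f\,du$.

1. The product $\{\mu_t(u)-\mu_t(u',0)\}f(u)$ is within $Ch^{1+\beta}$ of a polynomial in $u''$ of degree at most $p$ with no constant term. By (11), the first term contributes $O(h^{1+\beta})$.
2. The second term contributes $O(w^s)$.
3. The third term vanishes for the tube. For the slab, each bracket integrates to zero against polynomials in $u''$ of degree at most $p$, by (11). It therefore contributes $O(wh^\beta)$.

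All three contributions are $O(\Delta)$. Thus (10) holds, and Lemma 6 gives the upper bound. The last assertion of the theorem follows because $\gamma<s/(2s+d)$ exactly when $\beta<s-1$. □
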